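# The Value of Sparsity for the Risk of a Large Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a large portfolio is commonly estimated by fitting a factor model and thresholding the idiosyncratic covariance matrix. We ask how much accuracy this sparsity can buy over the sample variance of the portfolio's own returns. For Gaussian returns on $N$ assets, with observed factors and at most $s$ nonzero idiosyncratic covariances per row, we find the minimax rate for every portfolio. It is attained by thresholds that depend on the portfolio weights. We then determine the largest efficiency gain over all portfolios, with its exact constant. If $s=N^{\gamma}$ and $1/(2\gamma)$ is not an integer, the gain converges to the integer $\lceil 1/(2\gamma)\rceil$. If $s=N^{o(1)}$, it is asymptotic to $\log N/\log(s^2\log N)$. For equal weights there is no asymptotic gain once $s\to\infty$, however slowly. We also construct a high-confidence level upper bound (H-CLUB) on the estimation error that remains valid for market-neutral portfolios, and prove a corresponding lower bound on its length.

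## 1 Introduction

The variance of a portfolio with weights $w$ is $w'\Sigma w$, where $\Sigma$ is the covariance matrix of the returns. A factor model divides it into a systematic part and an idiosyncratic part. The first dominates for a typical long-only portfolio. For a portfolio hedged against the factors, only the second remains.

The idiosyncratic covariance matrix is usually assumed to be sparse, a condition known as *conditional sparsity*. For estimating the matrix itself, this makes the difference between consistency and inconsistency (Bickel and Levina 2008, Cai and Zhou 2012, Fan, Liao and Mincheva 2013). Fan, Liao and Shi (2015), henceforth FLS, substituted thresholded estimators into $w'\Sigma w$ and introduced the H-CLUB to assess the error. Fan, Han, Liu and Vickers (2016) developed a robust version.

FLS found that the factor-based estimators improve only slightly on the sample variance. However, their Assumption 3.6 makes the idiosyncratic risk negligible, so sparsity plays no part in that comparison. How much can sparsity help when the idiosyncratic risk matters, and for which portfolios? This paper answers the question in four steps.

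First, we find the minimax mean squared error for every $w$, up to universal constants. We define a distance between assets from the weights alone, and an optimal estimator thresholds only the covariances of distant pairs. The usual threshold, of order $\sqrt{\log N/T}$ for $T$ observations, can lose a factor $s^2\log N$.

Second, we give upper and lower bounds with the same leading constant, and use them to find the largest gain that any portfolio can obtain from sparsity. As a function of $\gamma=\log s/\log N$, the gain is a staircase. It equals 1 for $\gamma>1/2$, equals 2 for $1/4<\gamma<1/2$, equals 3 for $1/6<\gamma<1/4$, and so on. For bounded $s$ it is asymptotic to $\log N/\log\log N$.

Third, we construct an H-CLUB that requires no diversification, no bound on the gross exposure and no lower bound on the systematic risk. Its length obeys the same efficiency bounds.

Finally, we obtain the lower bounds by letting a sparse covariance matrix grow as a Markov jump process. This replaces the usual $\chi^2$ calculation for a mixture by $2\times2$ determinants. It covers all $2\le s\le T$ and allows $N$ to be nearly exponential in $T$.

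The closest earlier results concern sparse mean vectors in independent noise. Cai and Low (2004) and Collier, Comminges and Tsybakov (2017) studied the sum of the coordinates. For that sum, sparsity stops improving the rate at the square root of the dimension. A matrix with $Ns$ nonzero entries out of $N^2$ lies at or beyond this boundary, which suggests our rate for equal weights. Xie and Huang (2025) found the rate for arbitrary linear functionals of a sparse vector. Weight-dependent thresholds and priors appear in their work, and we use both ideas. These papers restrict the total number of nonzero coordinates and give rates up to constants. Here every row is restricted, the sample covariances are dependent, and the staircase is visible only through exact constants. Cai and Guo (2017) treated dense functionals in sparse regression. Fan, Rigollet and Wang (2015) treated the Frobenius and row-wise $\ell_r$ functionals of sparse covariance matrices. We know of no earlier minimax theory for $w'\Sigma w$ under row sparsity.

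Section 2 presents the estimator and its efficiency, and Section 3 the H-CLUB. Section 4 gives examples and Section 5 concludes. The appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a universal constant whose value may change. In limits, $T\to\infty$ and all other quantities may depend on $T$ unless they are said to be fixed.

## 2 Optimal Estimation of a Portfolio's Risk

### 2.1 The model

Let the $N$ returns follow the $K$-factor model
$$R_t=Bf_t+u_t,\qquad t=1,\dots,T.$$

**Assumption 2.1.** (i) The vectors $f_t\sim\mathcal N(0,\Sigma_f)$ and $u_t\sim\mathcal N(0,\Sigma_u)$, $t\le T$, are mutually independent, and $(f_t,R_t)$ is observed.
(ii) The integers $N\ge2$, $K\ge1$ and $s$ satisfy $2\le s\le T$ and $\delta_T:=K\log(2N)/T\le1/2$.

For a nonrandom $w\ne0$, the target is
$$\theta=w'\Sigma w=\theta_f+\theta_u,\qquad \theta_f=w'B\Sigma_fB'w,\qquad\theta_u=w'\Sigma_uw.$$
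Fix $\nu\in(0,1/5]$. For $a\ge0$, let $\Theta$ consist of all $(B,\Sigma_f,\Sigma_u)$ with $\Sigma_f\succ0$ such that
$$\theta_f\le a,\qquad \nu I\preceq\Sigma_u\preceq I,\qquad \max_i\#\{j:\Sigma_{u,ij}\ne0\}\le s.$$
The upper eigenvalue bound fixes the unit of the returns. The case $a=0$ describes a market-neutral portfolio. The minimax error is
$$\mathcal R=\inf_{\tilde\theta}\sup_\Theta E(\tilde\theta-\theta)^2.$$

Let $S=T^{-1}\sum_tR_tR_t'$. The sample variance $w'Sw$ has mean squared error $2\theta^2/T$. We therefore measure the value of sparsity by
$$\mathrm{Eff}(w,a)=\frac{\sup_\Theta E(w'Sw-\theta)^2}{\mathcal R}=\frac{2(a+\|w\|^2)^2}{T\mathcal R}\ge1.$$

### 2.2 Portfolio-dependent thresholding

Label the assets so that $v_i=|w_i|$ is nonincreasing. Define $h>0$ and $d_{ij}$ by
$$h^2=\sum_{i,j}v_iv_j\min(v_i^2,v_j^2),\qquad d_{ij}=d_{ji}=\frac{v_i}{h}\sum_{i<l\le j}v_l\quad(i\le j).$$
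Up to normalization, $d_{ij}$ is the larger of the two weights times the gross exposure ranked between them. For $r>0$, let $M_r$ be the matrix with entries $w_iw_j1\{d_{ij}\le r\}$, and put
$$V(r)=\|M_r\|_F^2,\qquad \sigma^2(r)=2\{a^2+2a\|w\|^2+V(r)\}.$$
Since $V(\infty)=\|w\|^4$, the maximal error of the sample variance is $\sigma^2(\infty)/T$.

**Lemma 2.1.** *For every $w\neq 0$ and $r>0$:*

*(i) $\|w\|^4\le h^2(1+\frac12\log N)\le h^2\log(2N)$;*

*(ii) $V(r)\ge h^2r/(4+4r)$;*

*(iii) $V(2r)-V(r)\le12h^2$.*

Let $\hat B$ and $\hat u_t$ be the least squares loadings and residuals, and set
$$S_u=\frac1T\sum_t\hat u_t\hat u_t',\qquad \hat\theta_f=\frac1T\sum_t(w'\hat Bf_t)^2.$$
Write $\mathrm{soft}(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$. For $r\ge s$, our estimator is
$$\hat\theta_r=\hat\theta_f+\sum_{i,j}w_iw_j\,\mathrm{soft}(S_{u,ij},\lambda_{ij}),\qquad \lambda_{ij}=1\{d_{ij}>r\}\sqrt{\frac{d_{ij}}{sT}}.$$
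This is the factor-based estimator of FLS with different thresholds. It does not use $a$.

**Theorem 2.1.** *Under Assumption 2.1, for every $w$, $a$ and $r\ge s$,*
$$\sup_\Theta E(\hat\theta_r-\theta)^2\le\Big(1+C\sqrt{s/r}+C\delta_T\Big)\frac{\sigma^2(r)}T,\qquad \mathcal R\ge\frac{\sigma^2(s)}{CT}.$$
*Hence $\mathcal R\asymp\sigma^2(s)/T$, and $\hat\theta_s$ attains this rate.*

The next theorem removes the unspecified constants.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $\delta_T\to0$. If $r_-/s\to0$ and $r_+/s\to\infty$, then uniformly in $w$ and $a$,*
$$(1-o(1))\,\sigma^2(r_-)\le T\mathcal R\le(1+o(1))\,\sigma^2(r_+).$$
*In particular, $T\mathcal R\sim\sigma^2(s)$ whenever $h=o(\sigma(s))$.*

### 2.3 The largest gain from sparsity

Define
$$\mathrm{Eff}^*=\sup_{w\ne0,\ a\ge0}\mathrm{Eff}(w,a),\qquad \ell=\log(s^2\log N),\qquad \kappa=\frac{\log N}{\ell}.$$

**Theorem 2.3.** *Suppose Assumption 2.1 holds, $N\to\infty$ and $\delta_T\to0$. For every fixed $\varepsilon\in(0,1)$,*
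$$(1-o(1))\lceil(1-\varepsilon)\kappa\rceil\le\mathrm{Eff}^*\le(1+o(1))\lceil(1+\varepsilon)\kappa\rceil.$$
*Consequently:*

*(i) if $\log s/\log N\to\gamma\in(0,\infty)$ and $1/(2\gamma)$ is not an integer, then $\mathrm{Eff}^*\to\lceil1/(2\gamma)\rceil$;*

*(ii) if $\log s=o(\log N)$, then $\mathrm{Eff}^*\sim\log N/\log(s^2\log N)$.*

The extremal portfolios consist of $J$ tiers of geometrically increasing size, each carrying the same share of $\|w\|^2$. Sparsity does not help within a tier. Covariances between tiers can be thresholded at negligible cost once the ratio of consecutive sizes is much larger than $s^2J$. The variance then falls by the factor $J$, and the staircase counts how many such tiers fit among $N$ assets.

**Remark 2.1.** The lower bounds in this paper cover all estimators, including those that do not observe the factors, such as the POET estimator of Fan, Liao and Mincheva (2013). They use only loadings within $O(T^{-1/2})$ of an arbitrary $B_0$ with $\|B_0'w\|^2=a$. Pervasiveness of the factors therefore does not remove them.

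## 3 Assessment of the Risk Estimation

### 3.1 An H-CLUB for every portfolio

Let $n=T-K$. The asymptotic variance of $\sqrt T\hat\theta_r$ is
$$\sigma_*^2=2\theta_f^2+4\theta_f\theta_u+2q,\qquad q=\mathrm{tr}\{(M_r\Sigma_u)^2\}.$$
We estimate $q$ by a weighted form of the statistic of Bai and Saranadasa (1996):
$$\hat q=\frac{T^2}{(n-1)(n+2)}\Big[\mathrm{tr}\{(M_rS_u)^2\}-\frac1n\{\mathrm{tr}(M_rS_u)\}^2\Big].$$
For fixed $\tau\in(0,1)$, with $z_{\tau/2}$ the upper $\tau/2$ standard normal quantile, set
$$\hat\sigma^2=2\hat\theta_f^2+4\hat\theta_f\,w'S_uw+2\hat q,\qquad \hat U(\tau)=z_{\tau/2}\,\hat\sigma/\sqrt T.$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\delta_T\to0$ and $r/s\to\infty$. Then, uniformly in $w$, $a$ and over $\Theta$,*
$$\frac{\sqrt T(\hat\theta_r-\theta)}{\sigma_*}\to^d\mathcal N(0,1),\qquad \frac{\hat\sigma}{\sigma_*}\to^p1,\qquad P\big(|\hat\theta_r-\theta|\le\hat U(\tau)\big)\to1-\tau.$$
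*Moreover, $\sigma_*\le\sigma(r)$.*

### 3.2 The shortest possible H-CLUB

**Theorem 3.2.** *Suppose Assumption 2.1 holds, $\delta_T\to0$ and $r/s\to0$. Let $\tilde\theta$ and $\tilde U$ be any statistics, and $U_T$ any nonrandom numbers, such that*
$$\liminf\ \inf_\Theta P(|\tilde\theta-\theta|\le\tilde U)\ge1-\tau,\qquad \sup_\Theta P(\tilde U>U_T)\to0.$$
*Then $U_T\ge(1-o(1))\,z_{\tau/2}\,\sigma(r)/\sqrt T$.*

Thus, whenever the two sides of Theorem 2.2 agree, $\hat U(\tau)$ computed with $r=r_+$ has asymptotically the smallest worst-case length, including the constant.

## 4 Examples

**Example 4.1 (Comparable weights).** Normalize $\|w\|=1$ and let $D=\|w\|_1\sum_iv_i^3$. Summing over nonzero weights, Jensen's inequality gives
$$h^2=\sum_{i,j}\frac{v_i^2v_j^2}{\max(v_i/v_j,\,v_j/v_i)}\ge\frac1{2D}.$$
Hence $\mathrm{Eff}(w,a)\le CD$, by Theorem 2.1 and Lemma 2.1(ii). Markov's inequality also gives
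$$1-V(r)\le\frac2r\sum_{i<j}v_i^2v_j^2d_{ij}\le\frac{2D}{rh}\le\frac{(2D)^{3/2}}r.$$
So $\mathrm{Eff}(w,a)\to1$ if $\delta_T\to0$ and $D^{3/2}=o(s)$. Equal absolute weights have $D=1$. The random portfolios of FLS (Section 4.2), at a fixed gross exposure, have $D=O_p(1)$ by the law of large numbers. For these portfolios the sample variance is asymptotically minimax as soon as $s\to\infty$. $\square$

**Example 4.2 (The usual threshold).** Let $w_i=N^{-1/2}$ and $B'w=0$, with $K$ fixed and $N\to\infty$ through multiples of $s$. Let $\lambda=c\sqrt{\log N/T}$ with $c>0$ fixed, and suppose $s\lambda\to0$. Take $\Sigma_u$ block diagonal, with blocks of size $s$ that have diagonal entries $1/2$ and off-diagonal entries $\lambda$.

Soft-threshold the off-diagonal entries of $S_u$ at $\lambda\sqrt{S_{u,ii}S_{u,jj}}$, as in FLS. The zero entries remain unbiased by symmetry. The mean of each nonzero off-diagonal entry drops by $(1/2+o(1))\lambda$, because its standard deviation is $o(\lambda)$. The risk estimator therefore has bias $-(1/2+o(1))(s-1)\lambda$. Its mean squared error is at least of order $s^2\log N/T$, against at most $2/T$ for the sample variance. $\square$

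**Example 4.3 (Square-root weights).** Let $v_i=i^{-1/2}$ and $a=0$, under the conditions of Theorem 2.3. Then $h^2\asymp\log N$ and $hd_{ij}=2\sqrt{j/i}+O(1)$ for $i\le j$. For $r=s\ell^{\pm1}$, the condition $d_{ij}\le r$ becomes $\log(j/i)\le\ell+O(\log\ell)$. The measure with mass $v_i^2$ at $\log i$ differs from Lebesgue measure on $[0,\log N]$ by $O(1)$ on each interval. Theorem 2.2 therefore gives
$$1/\mathrm{Eff}(w,0)\sim1-(1-1/\kappa)_+^2.$$
For $s\asymp N^\gamma$ with $0<\gamma\le1/2$, this converges to $4\gamma(1-\gamma)$. $\square$

## 5 Conclusions

Conditional sparsity is essential for estimating a large covariance matrix, but it has limited value for the risk of one given portfolio. That value comes from pairs of positions of very different sizes. Its maximum is given by Theorem 2.3, and it is realized by thresholding only those pairs.

The upper bounds assume independent Gaussian observations, observed factors and a known bound $s$. We have not shown that the gains can be attained with latent factors. When $\sigma^2(r)$ changes appreciably over $r\asymp s$, as it can at the jumps of the staircase, we determine the rate but not the exact constant.

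## Appendix A. Proofs for the Upper Bounds

### A.1 Proof of Lemma 2.1

Let $c_i=v_1+\dots+v_i$ and $c_0=0$. Define a nonincreasing function $W$ by $W(y)=v_i$ on $[c_{i-1},c_i)$ and $W(y)=0$ for $y\ge c_N$. Then
$$\|w\|^2=\int W,\qquad h^2=\iint\min\{W(y),W(z)\}^2\,dy\,dz=2\int yW(y)^2dy.$$
Restricting the last integral to $[0,c_i]$ shows that $v_ic_i\le h$. Put $p_i(r)=\max\{v_iv_j:j>i,\ d_{ij}>r\}$, with $\max\emptyset=0$.

**Lemma A.1.** *(i) For each $i$ and for each $j$, respectively,*
$$\sum_{j>i:\,d_{ij}\le r}v_iv_j\le rh,\qquad \sum_{i<j:\,d_{ij}\le r}v_iv_j\le\min(r,1)h.$$
*(ii) $\sum_ip_i(r)\le3h/r$.*

*Proof.* (i) The first bound follows from the definition of $d_{ij}$. The second sum is at most $v_jc_j\le h$. If $i_0$ is its smallest index, it is also at most $v_{i_0}v_j+v_{i_0}\sum_{i_0<l<j}v_l=hd_{i_0j}\le rh$.

(ii) Let $x=rh$. If $j>i$ and $d_{ij}>r$, then $c_j>x/v_i$. Hence $p_i(r)\le v_iW(x/v_i)$. For $k\in\mathbb Z$, let $A_k=\{y:2^{-k-1}<W(y)\le2^{-k}\}$, with Lebesgue measure $|A_k|$. Then
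$$x\sum_ip_i(r)\le\sum_k\big(2^{-k}|A_k|\big)\big(2^kx\,W(2^kx)\big).$$
We have $2\int_{A_k}yW^2\ge4^{-k-1}|A_k|^2$ and $2\int_{z/2}^zyW^2\ge\frac34z^2W(z)^2$. The two sequences on the right thus have squared norms at most $4h^2$ and $4h^2/3$. The Cauchy–Schwarz inequality gives (ii). $\square$

**Proof of Lemma 2.1.** (i) Write $\|w\|^2=v_1^2+\int_{v_1}^{c_N}W$. By the Cauchy–Schwarz inequality,
$$\|w\|^4\le\Big(v_1^4+2\int_{v_1}^{c_N}yW^2\Big)\Big(1+\frac12\log\frac{c_N}{v_1}\Big)\le h^2\Big(1+\frac12\log N\Big).$$

(ii) Since $W$ is nonincreasing,
$$\iint_{y\le z\le(1+r)y}W(y)W(z)\,dy\,dz\ge\frac r{1+r}\cdot\frac{h^2}2.$$
The cell $[c_{i-1},c_i)\times[c_{j-1},c_j)$ contributes at most $v_i^2v_j^2$. If $j>i$ and the cell meets the region, then $c_{j-1}\le(1+r)c_i$, so $hd_{i,j-1}\le rv_ic_i\le rh$. Using $v_j\le v_{j-1}$, the integral is at most $\sum_iv_i^4+V(r)\le2V(r)$.

(iii) By Lemma A.1, $V(2r)-V(r)\le2\sum_ip_i(r)\cdot2rh\le12h^2$. $\square$

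### A.2 Proof of the upper bound in Theorem 2.1

By Gaussian least squares theory, $S_u=U'U/T$. Here $U$ has $n$ independent $\mathcal N(0,\Sigma_u)$ rows $\tilde u_t'$ and is independent of $\hat\theta_f$.

**Lemma A.2.** *Let $A$ be symmetric and supported on pairs with $\Sigma_{u,ij}=0$ and $\lambda_{ij}>0$. Then*
$$E\Big[\sum_{i,j}A_{ij}\,\mathrm{soft}(S_{u,ij},\lambda_{ij})\Big]^2\le\frac{12}{T^2}\sum_{A_{ij}\neq0}\frac{A_{ij}^2}{\lambda_{ij}^2}.$$

*Proof.* We first record an inequality. If $z\sim\mathcal N(0,\Lambda)$ with $0\prec\Lambda\preceq I$, and each $\phi_j(z_j)$ is centered, then
$$E\Big[\sum_j\phi_j(z_j)\Big]^2\le\sum_jE\phi_j(z_j)^2/\Lambda_{jj}.\tag{A.1}$$
Indeed, the correlation matrix $P$ of $z$ satisfies $P\preceq(\mathrm{diag}\,\Lambda)^{-1}$. By the Schur product theorem, so does each entrywise power $P^{\circ k}$, $k\ge1$. Since $P^{\circ k}$ is the covariance matrix of the normalized Hermite polynomials of degree $k$ in the standardized coordinates, a Hermite expansion gives (A.1).

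The sum in the lemma has mean zero by symmetry. Its gradient in $\tilde u_t$ is $2H\tilde u_t/T$, where $H_{ij}=A_{ij}1\{|S_{u,ij}|>\lambda_{ij}\}$. Since $\Sigma_u\preceq I$, the Gaussian Poincaré inequality bounds its variance by $4T^{-2}\sum_iE\|UH_i\|^2$, where $H_i$ is the $i$th column of $H$.

Fix $i$ and let $J=\{j:A_{ij}\ne0\}$. The columns of $U$ indexed by $J$ are jointly independent of the column $U_i$. Condition on $U_i$, and rotate $\mathbb R^n$ so that $U_i$ points along the first axis. The rotated rows $z_1,\dots,z_n\in\mathbb R^J$ are independent $\mathcal N(0,\Sigma_{u,JJ})$ vectors, and $S_{u,ij}=\|U_i\|z_{1j}/T$. Thus $H_i$ depends only on $(U_i,z_1)$, and
$$E\|UH_i\|^2\le E(z_1'H_i)^2+(n-1)E\|H_i\|^2.$$
Given $U_i$, the variable $z_1'H_i$ is a sum of odd functions of the $z_{1j}$, so (A.1) applies to it. Now bound each indicator by $S_{u,ij}^2/\lambda_{ij}^2$ and use $E\|U_i\|^2\le T$. This gives
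$$E\|UH_i\|^2\le\{3+(n-1)\}\sum_{j\in J}\frac{A_{ij}^2}{T\lambda_{ij}^2}.$$
Summing over $i$ completes the proof. $\square$

**Lemma A.3.** *For $r\ge s$, let $Q=\sum_{d_{ij}>r}w_iw_j\{\mathrm{soft}(S_{u,ij},\lambda_{ij})-ES_{u,ij}\}$. Then $EQ^2\le Ch^2s/(rT)$.*

*Proof.* Write $Q=Q_0+Q_1$, according to whether $\Sigma_{u,ij}$ is zero or not. Group the pairs by $2^kr<d_{ij}\le2^{k+1}r$, $k\ge0$. Lemmas A.2 and 2.1(iii) give
$$EQ_0^2\le\frac{12s}T\sum_{k\ge0}\frac{V(2^{k+1}r)-V(2^kr)}{2^kr}\le\frac{Ch^2s}{rT}.$$
Each term in braces in $Q_1$ has $L^2$ norm at most $\lambda_{ij}+\sqrt{2/T}\le3\lambda_{ij}$. Each row contains at most $s$ such terms. By Minkowski's inequality and Lemma A.1(ii),
$$(EQ_1^2)^{1/2}\le6s\sum_{k\ge0}\sqrt{\frac{2^{k+1}r}{sT}}\sum_ip_i(2^kr)\le Ch\sqrt{\frac s{rT}}.\qquad\square$$

**Proof of the upper bound.** The sample variance $w'Sw=\hat\theta_f+w'S_uw$ is unbiased. Hence
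$$\hat\theta_r-\theta=(\hat\theta_f-E\hat\theta_f)+\mathrm{tr}\{M_r(S_u-ES_u)\}+Q.\tag{A.2}$$
The first two terms are independent. The first has variance
$$\mathrm{var}(w'Sw)-\mathrm{var}(w'S_uw)=\frac{2\theta_f^2+4\theta_f\theta_u}T+\frac{2K\theta_u^2}{T^2}.$$
The second has variance $2nq/T^2$, and $\nu^2V(r)\le q\le V(r)$. Since $r\ge2$, Lemma 2.1 gives
$$K\theta_u^2/T\le\delta_Th^2,\qquad h^2\le6V(r).\tag{A.3}$$
The bound now follows from Lemma A.3 and Minkowski's inequality. $\square$

### A.3 Proof of Theorem 3.1

Consider any sequence of portfolios and parameters. The bounds on $q$ and (A.3) give $\nu^2h^2/3\le\sigma_*^2\le\sigma^2(r)$. Therefore $Q=o_p(\sigma_*/\sqrt T)$ and $K\theta_u^2/T=o(\sigma_*^2)$. With $\beta=B'w$,
$$\hat\theta_f=\frac1T\sum_t\{(\beta'f_t)^2+2(\beta'f_t)(w'u_t)\}+\frac{\theta_u\chi_K^2}T,$$
and the last term has standard deviation $o(\sigma_*/\sqrt T)$. Up to negligible terms, (A.2) is thus a sum of independent centered Gaussian quadratic forms, with total variance $(1+o(1))\sigma_*^2/T$. Each form has variance at most $\sigma_*^2/T^2$ and kurtosis at most 15. Lyapunov's theorem gives the normal limit.

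Wishart moment formulas give $E\hat q=q$ for every $\Sigma_u\succ0$. In this unrestricted model, $S_u$ is complete and sufficient for the law of $U$. By the Lehmann–Scheffé theorem, $\hat q$ is the conditional expectation, given $S_u$, of half the unbiased sample variance of the variables $\tilde u_t'M_r\tilde u_t$. Hence $\hat q\ge0$ and $\mathrm{var}(\hat q)\le Cq^2/n$.

Also $w'S_uw/\theta_u\to^p1$, and $\hat\theta_f-\theta_f=O_p(\sigma_*/\sqrt T+K\theta_u/T)$. The latter is $o_p(\sigma_*)$, and its product with $\theta_u$ is $o_p(\sigma_*^2)$. Thus $\hat\sigma/\sigma_*\to^p1$, and the coverage statement follows. $\square$

## Appendix B. Proofs for the Lower Bounds

### B.1 The score of a jump

Let $p_\Xi$ be the density of $T$ independent $\mathcal N(0,\Xi)$ vectors, and let $\hat\Xi$ be their sample second moment matrix. With $\Omega=\Xi^{-1}$, the score in a symmetric direction $D$ is
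$$Z_\Xi(D)=\tfrac T2\mathrm{tr}\{\Omega D\Omega(\hat\Xi-\Xi)\},\qquad E_\Xi Z_\Xi(D)^2=\tfrac T2\mathrm{tr}\{(\Omega D)^2\}.$$
For a pair $e=(i,j)$ with $i<j$, let $E_e$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The next lemma compares the score with its finite-difference version, in the spirit of Chapman and Robbins (1951). The bound does not depend on the dimension.

**Lemma B.1.** *Suppose $\|\Omega\|\le2$ and $\alpha=\epsilon/\sqrt T$ with $0<\epsilon\le1/4$. For any $x_e\ge0$,*
$$E_\Xi\Big[\sum_ex_e\Big\{\frac{p_{\Xi+\alpha E_e}}{p_\Xi}-1-Z_\Xi(\alpha E_e)\Big\}\Big]^2\le128\,\epsilon^4\sum_ex_e^2.$$

*Proof.* Denote the term in braces by $\rho_e$, and let $\Pi_{eg}=\frac12\mathrm{tr}(\Omega E_e\Omega E_g)$. For $D=\sum_ey_eE_e$ we have $y'\Pi y=\frac12\mathrm{tr}\{(\Omega D)^2\}$. Hence $0\preceq\Pi\preceq4I$.

Both $E_\Xi[Z_\Xi(\alpha E_e)Z_\Xi(\alpha E_g)]$ and $E_{\Xi+\alpha E_e}Z_\Xi(\alpha E_g)$ equal $\epsilon^2\Pi_{eg}$. A Gaussian integral, which is finite because $\alpha\|\Omega\|\le1/2$, then gives
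$$E_\Xi\rho_e\rho_g=\det(I-\alpha^2\Omega E_e\Omega E_g)^{-T/2}-1-\epsilon^2\Pi_{eg}.$$
Let $\Omega_{[e,g]}$ be the $2\times2$ submatrix of $\Omega$ with rows $e$ and columns $g$. Since $E_e$ and $E_g$ have rank two, Sylvester's identity shows that the determinant equals
$$1-2\alpha^2\Pi_{eg}+\alpha^4(\det\Omega_{[e,g]})^2\ge1-2\alpha^2\Pi_{eg}>0.$$
Therefore $E_\Xi\rho_e\rho_g\le\sum_{l\ge2}\gamma_l\Pi_{eg}^l$, where $\gamma_l\in[0,(2\epsilon^2)^l]$ are the Taylor coefficients of $z\mapsto(1-2\epsilon^2z/T)^{-T/2}$. The entrywise power $\Pi^{\circ l}$ is a principal submatrix of $\Pi^{\otimes l}$, so its norm is at most $4^l$. Multiplying by $x_ex_g\ge0$ and summing gives the bound $\|x\|^2\sum_{l\ge2}(8\epsilon^2)^l\le128\epsilon^4\|x\|^2$. $\square$

### B.2 A random path of sparse covariance matrices

Changing the signs of assets, assume $w=v$. Choose $B_0$ so that $\beta=B_0'v$ satisfies $\|\beta\|^2=a$. The data are equivalent to the vectors $(f_t',(R_t-B_0f_t)')'$. Their covariance matrix $\Gamma\succ0$ parametrizes the model through
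$$\Sigma_f=\Gamma_{11},\qquad B=B_0+\Gamma_{21}\Gamma_{11}^{-1},\qquad \Sigma_u=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}.$$
Moreover, $\theta=\bar v'\Gamma\bar v$, where $\bar v=(\beta',v')'$.

Take $r,m,\epsilon>0$ and an integer $k\ge1$. Write $\sigma=\sigma(r)$, $\alpha=\epsilon/\sqrt T$ and
$$\Delta=\frac2{\sigma\sqrt T}\begin{pmatrix}\beta\beta'&\beta v'\\ v\beta'&M_r\end{pmatrix}=\Delta^\circ+\alpha\sum_e\pi_eE_e.$$
Here $e=(i,j)$ runs over the pairs of assets with $i<j$ and $d_{ij}\le r$, and $\pi_e=2v_iv_j/(\epsilon\sigma)$. Thus the asset block of $\Delta^\circ$ is diagonal. We have $\frac T2\|\Delta\|_F^2=1$, and so $\epsilon\|\pi\|\le1$. The direction $\Delta$ is not sparse. We follow it on average by making sparse jumps.

Call a multigraph $G$ on the assets *admissible* if every vertex has degree at most $s-1$ and has at most $k$ edges to vertices of lower index. Edges are counted with their multiplicities $G(e)$. An edge $e$ is *open* if $G+e$ is admissible, and *blocked* otherwise.

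Give the edges independent Poisson clocks with rates $\pi_e$. Start from $G_0=\emptyset$, and add an edge whenever its clock rings while it is open. This defines a finite-state Markov chain $G_t$. From now on, $t\in[0,m]$ is the time of this chain.

For admissible $G$, put $A_G=\sum_eG(e)E_e$ and
$$\Xi(t,G)=I+t\Delta^\circ+\alpha A_G+\Psi(t).$$
Here $\Psi(t)$ vanishes outside the asset block, where it equals
$$t^2\Delta_{21}(I+t\Delta_{11})^{-1}\Delta_{12}=\frac{t^2}{1+t\,\mathrm{tr}\Delta_{11}}\Delta_{21}\Delta_{12}.$$
This term keeps the Schur complement sparse. It satisfies $\|\Psi\|_F\le2m^2/T$ and $\|\partial_t\Psi\|_F\le4m/T$. Finally, set
$$\eta=\frac{2m(a+\|v\|^2)}{\sigma\sqrt T},\qquad \zeta=m\sqrt{\frac2T}+\frac{2m^2}T+2\epsilon\sqrt k+\eta,\qquad \mu=(1+\zeta)^{-2}.$$
We use the parameters $\Gamma=\mu\,\Xi(t,G)$ and write $\theta(t,G)$ for the corresponding target. After division by $\sqrt\mu$, the data have density $p_{t,G}=p_{\Xi(t,G)}$. Let $p_t=\mathbb Ep_{t,G_t}$, where $\mathbb E$ averages over the chain.

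**Lemma B.2.** *We have $\eta\le Cm\sqrt{(1+1/r)\delta_T}$. At any $t\le m$, each edge is blocked with probability at most*
$$b:=\frac{24m}\epsilon\Big(\frac{\sqrt{r(1+r)}}s+\frac1k\Big).$$
*If $\zeta\le1/2$, the following also hold.*

*(i) $\|\Xi(t,G)-I\|\le\zeta$, and $\mu\,\Xi(t,G)$ belongs to $\Theta$.*

*(ii) Let $X_t=\frac T2\mathrm{tr}\{\Delta(t\Delta^\circ+\alpha A_{G_t})\}$. Then $\mathbb EX_t\ge(1-b)t$, $\mathbb E|X_t-t|\le\sqrt{m\epsilon}+mb$, and*
$$0\le\frac{\sqrt T}{\mu\sigma}\{\theta(t,G_t)-\theta(0,\emptyset)\}-X_t\le m\eta.$$

*(iii) $\partial_tp_t=\mathbb E[\mathcal S_{t,G_t}\,p_{t,G_t}]$. Under $p_{t,G}$, the variable $\mathcal S_{t,G}$ is centered and lies within $L^2$ distance $12\epsilon$ of $Z_{\Xi(t,G)}(D_{t,G})$, where*
$$T\|D_{t,G}\|_F^2\le C,\qquad T\,\mathbb E\|D_{t,G_t}-\Delta\|_F^2\le C(b+m^2/T).$$

*Proof.* We have $\sigma\ge a$ and, by Lemma 2.1(ii), $\sigma^2\ge h^2r/(2+2r)$. Together with Lemma 2.1(i), this bounds $\eta$. By Lemma A.1(i), the total rate of the edges at a vertex is at most $4\sqrt{2r(1+r)}/\epsilon$. The total rate of its edges to lower indices is at most $4/\epsilon$. An edge $(i,j)$ is blocked only if an endpoint has degree $s-1\ge s/2$, or $j$ has $k$ edges to lower indices. Markov's inequality gives $b$.

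(i) The lower triangle of $A_G$ has row sums at most $k$ and column sums at most $s\le T$. Hence $\|\alpha A_G\|\le2\epsilon\sqrt k$, which gives the first claim. By the choice of $\Psi$, the matrix $\Sigma_u/\mu$ is the asset block of $I+t\Delta^\circ+\alpha A_G$. So $\Sigma_u$ has at most $s$ nonzero entries per row, and its eigenvalues lie in $[2/9,1]$. With $c=2t/(\sigma\sqrt T)$,
$$\theta_f/\mu\le a+c(a^2+2a\|v\|^2)+c^2a\|v\|^4\le a(1+\eta)^2.$$
Thus $\theta_f\le a$.

(ii) For $D=t\Delta^\circ+\alpha A_G$ we have $\bar v'D\bar v=\frac12\sigma\sqrt T\,\mathrm{tr}(\Delta D)$. Since $\sigma^2\ge4a\|v\|^2$,
$$0\le\bar v'\Psi\bar v\le c^2a\|v\|^4\le m^2\|v\|^2/T\le m\eta\sigma/\sqrt T.$$
These facts prove the display in (ii). Next,
$$X_t=t(1-\epsilon^2\|\pi\|^2)+\epsilon^2\sum_e\pi_eG_t(e).$$
Replace each $G_t(e)$ by the number of rings of its clock, and call the result $\bar X_t\ge X_t$. It has mean $t$ and variance $t\epsilon^4\sum_e\pi_e^3\le m\epsilon$. The expected number of rejected rings of $e$ is at most $bt\pi_e$, so $\mathbb E(\bar X_t-X_t)\le bt$. Both claims about $X_t$ follow.

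(iii) Kolmogorov's forward equation gives the identity with
$$\mathcal S_{t,G}=Z_{\Xi(t,G)}(\Delta^\circ+\partial_t\Psi)+\sum_{e\text{ open}}\pi_e\Big(\frac{p_{t,G+e}}{p_{t,G}}-1\Big).$$
Lemma B.1 and $\epsilon\|\pi\|\le1$ give the approximation, with
$$D_{t,G}=\Delta+\partial_t\Psi-\alpha\sum_{e\text{ blocked}}\pi_eE_e.$$
The last two bounds follow from $T\|D_{t,G}-\Delta\|_F^2\le32m^2/T+4\epsilon^2\sum_{e\text{ blocked}}\pi_e^2$. $\square$

### B.3 Proof of the lower bound in Theorem 2.1

We apply the information inequality argument of Hodges and Lehmann (1951) along the random path. Take $r=s$, $k=1$ and $\epsilon=1/8$. A sufficiently small universal constant $m$ gives $b\le1/2$ and $\zeta\le1/2$.

Let $\tilde\theta$ have maximal mean squared error $\rho^2$. Since $\theta$ is bounded on $\Theta$, we may take $\tilde\theta$ bounded. The function $g(t)=\int\tilde\theta\,p_t$ satisfies $|g(t)-\mathbb E\theta(t,G_t)|\le\rho$. By Lemma B.2(iii) and the Cauchy–Schwarz inequality,
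$$g'(t)=\mathbb E\int\{\tilde\theta-\theta(t,G_t)\}\,\mathcal S_{t,G_t}\,p_{t,G_t}\le C\rho.$$
Lemma B.2(ii) now gives
$$\frac{\mu m\sigma}{2\sqrt T}\le\mathbb E\theta(m,G_m)-\theta(0,\emptyset)\le(2+Cm)\rho.$$
Since $\mu\ge4/9$, the result follows. $\square$

### B.4 Proofs of Theorems 2.2 and 3.2

**Lemma B.3.** *Suppose $\delta_T\to0$ and $r/s\to0$. Let $L\ge0$ be bounded, Lipschitz, even and nondecreasing on $[0,\infty)$, and let $\xi\sim\mathcal N(0,1)$. For any sequence of $w$, $a$ and estimators $\tilde\theta$,*
$$\liminf\ \sup_\Theta EL\big(\sqrt T(\tilde\theta-\theta)/\sigma(r)\big)\ge EL(\xi).$$

*Proof.* Increasing $r$ strengthens the claim, so assume $r\ge\sqrt{\delta_T}$. Fix $m$. Let $\epsilon\to0$ so slowly that $\sqrt{r(1+r)}/(s\epsilon)\to0$, and take $k=\lceil\epsilon^{-3/2}\rceil$. Then $b$, $\eta$ and $\zeta$ tend to zero, and $\mu\to1$.

We first show that the mixtures $p_t$ are locally asymptotically normal. Put $Z=Z_I(\Delta)$. Under $p_0$, Lyapunov's theorem gives $Z\to^d\mathcal N(0,1)$. For $\Xi=\Xi(t,G_t)$ and $D=D_{t,G_t}$,
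$$Z_\Xi(D)-(Z-t)=\tfrac T2\mathrm{tr}\{(\Omega D\Omega-\Delta)(\hat\Xi-\Xi)\}+(t-X_t)-\tfrac T2\mathrm{tr}(\Delta\Psi).$$
Given $G_t$, the first term is centered with variance at most $C(T\|D-\Delta\|_F^2+\zeta^2)$. The last term is $O(m^2/\sqrt T)$. Lemma B.2 therefore implies
$$\sup_{t\le m}\int|\partial_tp_t-(Z-t)p_t|\to0.$$
By variation of constants,
$$p_t-p_0e^{tZ-t^2/2}=\int_0^te^{(t-y)Z-(t^2-y^2)/2}\{\partial_yp_y-(Z-y)p_y\}\,dy.$$
On $\{|Z|\le x\}$ the exponential is at most $e^{mx}$. Hence, for every fixed $x$,
$$\sup_{t\le m}\int_{|Z|\le x}\big|p_t-p_0e^{tZ-t^2/2}\big|\to0.\tag{B.1}$$

We finish with the Bayes argument of Hájek (1972). Put $\hat t=\sqrt T\{\tilde\theta-\theta(0,\emptyset)\}/\sigma$, and define the continuous function
$$\psi(z)=\inf_y\frac1m\int_0^mL(y-t)e^{tz-t^2/2}dt.$$
By Lemma B.2(i)–(ii) and then (B.1), the maximal expected loss is at least
$$\frac1m\int_0^m\!\!\int L(\hat t-t)\,p_t\,dt-o(1)\ge\int_{|Z|\le x}\psi(Z)\,p_0-o(1).$$
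Letting $T\to\infty$ and then $x\to\infty$ gives the lower bound $\int\psi\varphi$, where $\varphi$ is the standard normal density. Since $e^{tz-t^2/2}\varphi(z)=\varphi(z-t)$, Anderson's lemma gives
$$m\,\psi(z)\varphi(z)\ge EL(\xi)-\|L\|_\infty P(z+\xi\notin[0,m]).$$
Integration over $z\in[0,m]$ yields $\int\psi\varphi\ge EL(\xi)-\|L\|_\infty/m$. Let $m\to\infty$. $\square$

**Proofs of Theorems 2.2 and 3.2.** By monotone approximation from below, Lemma B.3 also holds for $L(x)=x^2$ and for $L(x)=1\{|x|>z\}$.

The first loss gives the lower bound in Theorem 2.2. It is uniform because the sequence $(w,a)$ was arbitrary. The upper bound follows from Theorem 2.1. If $h=o(\sigma(s))$, take $r_\pm=2^{\pm j}s$ with $j\to\infty$ and $jh^2=o(\sigma^2(s))$. Lemma 2.1(iii) then gives $\sigma(r_\pm)\sim\sigma(s)$.

If Theorem 3.2 failed, we would have $U_T\le z\sigma(r)/\sqrt T$ along a subsequence, for some $0<z<z_{\tau/2}$. The second loss would then give $\tau\ge P(|\xi|>z)$, a contradiction. $\square$

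## Appendix C. Proof of Theorem 2.3

Rescaling $w$, and $a$ with it, does not change $\mathrm{Eff}$. Assume therefore that $\|w\|=1$. Note that $\ell\to\infty$.

**Lemma C.1.** *For every $r>0$ and integer $J\ge1$,*
$$V(r)\ge\frac1J\big\{1-N(Jrh)^{-2J}\big\}_+^2.$$

*Proof.* Let $i_1=1$, and let $i_{k+1}$ be the first $j>i_k$ with $d_{i_kj}>r$, if there is one. These indices cut the assets into consecutive blocks $I_k$, with $I_k$ starting at $i_k$. All distances within a block are at most $r$. Hence $V(r)\ge\sum_k\omega_k^2$, where $\omega_k=\sum_{l\in I_k}v_l^2$. If there are at most $J$ blocks, then $V(r)\ge1/J$.

Otherwise, for $k\le J$,
$$rh<v_{i_k}\sum_{i_k<l\le i_{k+1}}v_l\le v_{i_k}\sum_{l\in I_k}v_l,\qquad \omega_k\ge v_{i_{k+1}}\sum_{l\in I_k}v_l.$$
Thus $v_{i_{k+1}}/v_{i_k}\le\omega_k/(rh)$. Multiply these inequalities and use $\prod_{k\le J}\omega_k\le J^{-J}$. This gives $v_{i_{J+1}}\le(Jrh)^{-J}$, and so
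$$\sum_{k\le J}\omega_k\ge1-N(Jrh)^{-2J}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

**Proof of Theorem 2.3.** For the upper bound, take $r=s/\ell$ and $J=\lceil(1+\varepsilon)\kappa\rceil$. For large $N$, Lemma 2.1(i) gives $h^2\ge1/\log N$. Therefore $Jrh\ge e^{\ell/2}/\ell^2$, and
$$(Jrh)^{2J}\ge\exp\{(1+\varepsilon)\kappa(\ell-4\log\ell)\}=N^{1+\varepsilon-o(1)}.$$
By Lemma C.1, $V(r)\ge(1-o(1))/J$ uniformly in $w$. Since $V(r)\le1$, Theorem 2.2 yields
$$\mathrm{Eff}(w,a)\le(1+o(1))\frac{a^2+2a+1}{a^2+2a+V(r)}\le\frac{1+o(1)}{V(r)}\le(1+o(1))J.$$

For the lower bound, take $a=0$, $r=s\ell$ and $J=\lceil(1-\varepsilon)\kappa\rceil$. Since $\mathrm{Eff}\ge1$, we may assume $J\ge2$. Let $\rho=\lfloor(N/2)^{1/(J-1)}\rfloor$. Because $J-1<(1-\varepsilon)\kappa$, we have $\log\rho\ge(1-o(1))\ell/(1-\varepsilon)$. In particular, for large $N$,
$$r^2J\le\ell^2e^\ell=o(\rho).$$

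For $k=1,\dots,J$, let tier $k$ contain $\rho^{k-1}$ assets, each with weight $(J\rho^{k-1})^{-1/2}$. This uses at most $2\rho^{J-1}\le N$ assets, and the others get weight zero. Pairs within tiers contribute at most $1/J$ to $V(r)$. If $j$ lies in a later tier than $i$, then $v_iv_j\le v_i^2\rho^{-1/2}$. Lemma A.1(i) and (A.3) therefore give
$$V(r)\le\frac1J+\frac{2rh}{\sqrt\rho}\le\frac1J+\frac{5r}{\sqrt\rho}\sqrt{V(r)}.$$
Hence $\sqrt{V(r)}\le J^{-1/2}+5r\rho^{-1/2}=(1+o(1))J^{-1/2}$. By Theorem 2.2, $\mathrm{Eff}(w,0)\ge(1-o(1))J$.

In case (i), $\kappa\to1/(2\gamma)$, and in case (ii), $\kappa\to\infty$. Letting $\varepsilon\downarrow0$ gives both conclusions. $\square$
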